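# Unbiased Simulation Minimizes Convex Function Compositions in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we show that on tall dense data a convex function composition can be minimized to high accuracy at about the cost of evaluating it once. Suppose that a function of $p$ variables is computed from dense linear forms by $n$ convex steps, with polylogarithmically many intermediate values stored at a time. We minimize it in $\tilde O(np+p^3)$ arithmetic operations. The accuracy and the numerical scale enter only through logarithms. The steps may be nonsmooth and are accessed only through their values. No strong convexity or conditioning is assumed. The class includes nested averages and the training objectives of chain and tree conditional random fields. The method is an interior point scheme whose gradient changes are simulated without bias in an orthogonal multilevel basis.

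## 1 Introduction

### 1.1 Motivation

Fitting a linear model usually means solving an empirical risk minimization (ERM) problem,
$$\min_{x\in\mathbb R^p}\ \frac1n\sum_{i=1}^n f_i(a_i^\top x).\tag{1}$$
In structured prediction, survival analysis and risk-averse learning, the sums are nested, as in
$$\min_{x\in\mathbb R^p}\ \frac1n\sum_{i=1}^n f_i\Big(\frac1{m_i}\sum_{j=1}^{m_i}g_j(x)\Big).\tag{2}$$
A single term of (2) can be as expensive as the whole objective.

Blanchet, Goldfarb, Iyengar, Li and Zhou [1] set out to make (2) as cheap as (1). They simulate unbiased gradients by multilevel Monte Carlo and obtain linear convergence by variance reduction. Their analysis needs strong convexity and several derivatives. For log-sum-exp objectives, its constants grow exponentially with the size of the linear predictors.

Cutting plane methods avoid these assumptions, but make about $p$ passes over the data. We ask whether polylogarithmically many passes' worth of arithmetic suffices, however the functions are nested.

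### 1.2 Contributions

Our main result, Theorem 1, concerns convex programs with $n$ terms, $p$ dense variables, and any number of auxiliary variables linked with width $w$. We solve them to accuracy $\epsilon$ with
$$\tilde O\big(w^3(np+\sqrt n\,p^2)\big)\ \text{operations and}\ \tilde O(n)\ \text{evaluations of individual terms.}$$
For $n\ge p^2$ and polylogarithmic $w$, this is optimal for dense input up to logarithmic factors.

Corollary 1 transfers the bound to convex compositions, where $w$ is the memory needed to evaluate the objective. Every expression tree has $w=O(\log n)$, whatever its shape. So the result covers every convex formula built by the usual composition rule. It also covers running sums and dynamic programs with few states.

The main idea concerns where the simulation noise is placed. Sampling terms independently would violate the optimality equations of up to order $n$ auxiliary variables. We sample in an orthonormal basis of the solution space of those equations, so they hold exactly and only $p$ equations receive noise. Changing one term changes only $O(w\log n)$ basis vectors.

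### 1.3 Related works

First-order methods for compositions include [1, 2, 3, 4], and [5] treats many conditional stages. Stochastic methods for Cox's model appear in [6, 7], and for conditional random fields in [8]. These bounds are polynomial in $1/\epsilon$ or in a condition number.

Without conditioning assumptions, cutting planes give $\tilde O(np^2+p^3)$ [9]. Solvers for small treewidth see treewidth at least $p$ in our problems. They give $\tilde O(np^2)$ [10], or $\tilde O(np^{(\omega+1)/2})$ for linear programs [11], where $\omega$ is the matrix multiplication exponent.

Tall dense linear programs can be solved in time $\tilde O(np+p^3)$ [12], later improved to $\tilde O(np+p^{2.5})$ [13]. The closest earlier result is due to Liu, Peng, Tang, Weng and Yang [14]. They solve ERM, given barrier oracles, in time $\tilde O(np+\sqrt n\,p^6)$. Theorem 1 allows nesting, needs only function values, and lowers $p^6$ to $p^2$. Sums of functions of two coordinates are treated in [15]. A nearly linear oracle count for decomposable problems, without nearly linear time, is proved in [16].

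Several ingredients are borrowed:

- The exponential centrality potential comes from [17, 18].
- Sampled dual steps, a carried residual and sampling through a tree of sketches come from [12, 13].
- Implicit multiscale storage of iterates comes from [10].
- Making larger low-rank corrections less often is a standard device in inverse maintenance; see [17].

Our sampled rows can change completely between iterations. We therefore maintain the preconditioner from fresh samples, using only the slow motion of a Schur complement.

### 1.4 Organization

Section 2 states the problem and the algorithms. Section 3 gives examples. Section 4 contains the proofs, and Section 5 discusses the limits of the result.

## 2 Problem Description and Algorithms

### 2.1 Problem description

A *convex composition* is a program
$$v_k=f_k\big(A_kx,\ (v_j)_{j\in\mathrm{in}(k)}\big),\quad k=1,\dots,n,\qquad F(x)=v_n,\tag{3}$$
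where $\mathrm{in}(k)\subset\{1,\dots,k-1\}$. Each $f_k$ is a finite convex function of $O(1)$ real arguments and is nondecreasing in the arguments $v_j$. The *width* is the largest number of values computed by some step and read after it.

We minimize $F$ over $\|x\|_\infty\le R$. Let $U_0\ge1$ bound all $|v_k|$ and $\|A_kx\|_\infty$ on this cube. A *scale* of (3) is a number $U\ge2$ such that:

- $U$ bounds $U_0$, $R$, $1/R$, and each $|f_k|$ on the cube of radius $U_0$;
- subtracting errors $e_k\ge0$ from the outputs of the steps lowers the final output by at most $U\sum_k e_k$.

We will reduce (3) to the more general problem
$$\min_{x\in\mathbb R^p,\ u}\ \sum_{i=1}^n\psi_i(y_i)\quad\text{subject to}\quad y_i=A_ix+B_iu,\quad\|y_i\|_\infty\le R_i.\tag{4}$$
Each *block* $y_i$ has dimension less than a fixed constant $d$. Each $\psi_i$ is continuous and convex on its cube, with $|\psi_i|\le U$ and $1/U\le R_i\le U$. The first $p$ blocks are $y_j=x_j$, so $n\ge p$. The entries of $A_i$ and $B_i$ are unrestricted.

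Block $i$ *uses* $u_j$ if column $j$ of $B_i$ is nonzero. Problem (4) has *width* $w\ge1$ if each block uses at most $w$ auxiliary variables and, for each $i$, at most $w$ of them are used both by a block $\le i$ and by a block $>i$.

Fix $0<\epsilon<1$. The notation $\tilde O$ hides a polynomial in $\log(nwU/\epsilon)$ that depends on $d$. With $C_0$ a sufficiently large constant, set
$$L=\lceil C_0\log(nwU/\epsilon)\rceil,\quad\alpha=L^{-3},\quad\beta=\alpha/5,\quad T=\lceil\sqrt n\,L^5\rceil,\quad m=(T+p)L^9.$$

### 2.2 Unbiased gradient simulation

Introduce epigraph variables $\eta_i$, put $z_i=(y_i,\eta_i)$, and let
$$K_i=\{(y,\eta):\|y\|_\infty\le R_i,\ \psi_i(y)\le\eta\le5U\}.$$
Append the $\eta_i$ to $u$ and keep the letters $A,B$. Then (4) becomes
$$\min\ c^\top z\quad\text{subject to}\quad z=Ax+Bu\in K_1\times\dots\times K_n,\qquad c^\top z=\sum_i\eta_i.$$
The point $x=0$, $z_i^0=(0,2U)$ is strictly feasible. We equip $K_i$ with its universal barrier $\phi_i(z)=\log\operatorname{vol}(K_i-z)^\circ$, where $\circ$ denotes the polar body. Write $\|\cdot\|_{z_i}$ for the norm given by $\nabla^2\phi_i(z_i)$, and $\|\cdot\|_{z_i}^*$ for its dual.

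The algorithm stores an approximate Hessian $H_i=C_i^\top C_i$ for each block. Let $C=\operatorname{diag}(C_i)$. In Section 4.2 we construct an orthogonal matrix $[Q\ \ Q_\perp]$ such that $Q_\perp$ spans the range of $CB$. Define
$$M=Q^\top CA,\qquad S=M^\top M.$$
Then
$$h^\top Sh=\min_u\|C(Ah+Bu)\|^2.\tag{5}$$
The first $p$ blocks ensure $S\succ0$. The vector $Sh$ is the linearized change of the gradient when $x$ moves by $h$ and the auxiliary variables readjust. Algorithm 1 simulates it.

**Algorithm 1: UnbiasedGradient($h$)**

1. Write $\xi=Mh$ and $\lambda_j=m(\xi_j^2+1/n)$. Neither vector is computed in full.
2. Draw independent $N_j\sim\mathrm{Poisson}(\lambda_j)$.
3. Return the sparse vector $\hat\xi$ with $\hat\xi_j=N_j\xi_j/\lambda_j$. The estimate of $Sh$ is $M^\top\hat\xi$.

### 2.3 Optimization algorithms

The state consists of a feasible $(x,z)$, a dual vector $s$ with $B^\top s=0$, the residual $G=A^\top s$, two scalars $t,\theta$, and a matrix $W$ with $WW^\top\approx S^{-1}$. The vectors $z,s$ are stored implicitly.

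To *refresh* block $i$, compute $H_i$ and $\gamma_i$ with
$$e^{-\alpha}\nabla^2\phi_i(z_i)\preceq H_i\preceq e^{\alpha}\nabla^2\phi_i(z_i),\qquad\|\gamma_i-\nabla\phi_i(z_i)\|^*_{z_i}\le\beta.\tag{6}$$
Let $\gamma_i^0$ be the vector obtained at the first refresh, and store
$$\bar\mu_i=s_i-tc_i-\gamma_i+\gamma_i^0,\qquad\bar\kappa_i=\|C_i^{-\top}\bar\mu_i\|/\beta.$$
If $\bar\kappa_i\ge20$, set $g_i=e^{\bar\kappa_i}$ and $\omega_i=g_iC_i^{-\top}\bar\mu_i/\bar\kappa_i$. Otherwise set both to zero. Thus $\|\omega_i\|=\beta g_i$. Finally, write
$$\bar c=C^{-\top}c,\qquad P=Q_\perp Q_\perp^\top+QMWW^\top M^\top Q^\top.$$

**Algorithm 2: Simulated path following**

Set $z=z^0$, and set $x,s,G,t,\theta$ to zero. Refresh all blocks, and find $W$ with $\|W^\top SW-I\|\le\alpha$. For $k=1,\dots,T$, while $t<28dn/\epsilon$:

1. Set $\Delta t=\alpha(\bar c^\top P\bar c)^{-1/2}$ and $\Delta\theta=1/\|g\|$, with $\Delta\theta=0$ if $g=0$. Set $b=\Delta t\,\bar c-\Delta\theta\,\omega$.
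2. Set $h=-WW^\top(G+M^\top Q^\top b)$ and $\hat\xi=\text{UnbiasedGradient}(h)$.
3. Add $h,\Delta t,\Delta\theta$ to $x,t,\theta$. Add to $z,s,G$ the increments
$$\Delta z=C^{-1}(QMh-Q_\perp Q_\perp^\top b),\quad\Delta s=C^\top Q(\hat\xi+Q^\top b),\quad\Delta G=M^\top(\hat\xi+Q^\top b).$$
4. Put $a_i=g_i\Delta\theta$ and $r_i=\|C_i\Delta z_i\|/\alpha$. Draw independent Poisson counts with means $L\sqrt n\,(a_i^2+r_i^2+1/n)$. Then refresh each block with a positive count.
5. Set $W=\text{Precondition}(W,k)$.

Return $x$.

Line 3 preserves $z\in Ax+\operatorname{range}B$, $B^\top s=0$ and $G=A^\top s$ for every outcome of the simulation. The step $\Delta t$ is finite because $B^\top c\ne0$.

In the next algorithm, $M_j$ is row $j$ of $M$. The matrices $\tilde S$ and $E$ are used only through products.

**Algorithm 3: Precondition($W,k$)**

1. Draw $L^2$ standard Gaussian vectors $\nu_l$. Set $\lambda_j=\alpha^{-2}\sum_l(M_jW\nu_l)^2$ and draw independent $N_j\sim\mathrm{Poisson}(\lambda_j)$. Put
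$$\tilde S=\sum_{j:N_j>0}N_jM_j^\top M_j/\lambda_j,\qquad E=W^\top\tilde SW-I.$$
2. Let $2^\ell$ be the largest power of two dividing $k$, and let $\varrho=\min\{p,(\ell+1)4^\ell\}$. Draw a standard Gaussian $p\times\varrho$ matrix $\Omega$. Let $\Pi$ project orthogonally onto the complement of the range of $E^{2q+1}\Omega$, where $q=L^5$. If $\varrho=p$, take $\Pi=0$.
3. Put $E'=E-\Pi E\Pi$. Find $Y$ with $Y^\top(I+E')Y=I$ and return $WY$.

## 3 Examples

By Corollary 1 below, a composition with $n$ steps and width $w$ costs $\tilde O(w^3(np+p^3))$. Ridge and lasso penalties add only $O(p)$ steps.

### 3.1 Nested averages

Consider
$$\frac1{n_1}\sum_if_i\Big(\frac1{n_2}\sum_jf_{ij}\Big(\frac1{n_3}\sum_kf_{ijk}(a_{ijk}^\top x)\Big)\Big),$$
or its analogue with $D$ levels. All links are convex, and all but the innermost are nondecreasing. Each value is read once. For any such expression tree, evaluating the largest subexpression first gives width $O(\log n)$. If the links are $\Lambda$-Lipschitz with $\Lambda\ge1$, errors grow by at most $\Lambda^D$. The cost is therefore polynomial in $D$.

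Problem (2) also qualifies when the $f_i$ are convex and nondecreasing, and the $g_j$ have $O(1)$ components, each a convex function of $O(1)$ linear forms. Sorting by $m_i$ and keeping running sums gives width $O(1)$.

### 3.2 Conditional random fields

Take a chain model with $\ell$ labels, $N$ tokens in total, and features $X_j(y',y)\in\mathbb R^p$. The forward recursion is
$$v_{j,y}=\log\sum_{y'}\exp\big(v_{j-1,y'}+X_j(y',y)^\top x\big).$$
Splitting the sums into binary steps expresses the negative log-likelihood with $O(N\ell^2)$ steps and width $O(\ell)$. Log-sum-exp does not amplify errors, so the scale is polynomial in the data size, $R$, $1/R$ and the feature magnitudes.

For fixed $\ell$, training costs $\tilde O(Np+p^3)$. The same holds for tree models, whose width is $O(\ell\log N)$. Replacing log-sum-exp by a maximum covers structured support vector machines with additive label losses.

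### 3.3 Cox's partial likelihood with time-dependent covariates

Each of $N$ records has covariates $X_j$ and is at risk during a time interval. An event at time $\tau$ contributes $\log\sum_{j\text{ at risk at }\tau}e^{X_j^\top x}$ and a linear term.

Build a balanced tree on the event times, and assign each record to the $O(\log N)$ nodes that partition its interval. A depth-first traversal keeps one running log-sum-exp per ancestor. This gives $O(N\log N)$ steps and width $O(\log N)$, and the cost is again $\tilde O(Np+p^3)$.

## 4 Theory

### 4.1 Definitions and assumptions

**Assumption 1.** Exact real arithmetic, comparisons, square roots, exponentials, and Gaussian, uniform and Poisson draws have unit cost. Each $\psi_i$ is given by an evaluation oracle, and $B$ is given by its nonzero entries.

We use that $p\times p$ matrices can be multiplied, orthonormalized and Cholesky factored in $O(p^{2.5})$ operations, a consequence of [19]. Constants in $O(\cdot)$ depend only on $d$, and $L$ is large compared with them.

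**Lemma 1.** Let $z$ be interior to $K_i$, and write $\phi=\phi_i$ and $r=\|z'-z\|_z$.

(i) If $r<1$, then $z'$ is interior,
$$(1-r)^2\nabla^2\phi(z)\preceq\nabla^2\phi(z')\preceq(1-r)^{-2}\nabla^2\phi(z),$$
and $\|\nabla\phi(z')-\nabla\phi(z)-\nabla^2\phi(z)(z'-z)\|_z^*\le r^2/(1-r)$.

(ii) If $z'\in K_i$, then $r+\nabla\phi(z)^\top(z'-z)\le4d$.

*Proof.* The universal barrier is self-concordant with parameter at most $d$ [20]. Part (i) and the two inequalities below are standard consequences [21, Ch. 4]. For (ii), let $z''$ be the midpoint of $z$ and $z'$. Then
$$\nabla\phi(z'')^\top(z'-z)\le2d,\qquad(\nabla\phi(z'')-\nabla\phi(z))^\top(z'-z)\ge\frac{r^2}{2+r}\ge r-2.$$
Subtracting gives the claim. ∎

**Lemma 2.** If $z$ has distance at least $\delta\in(0,1)$ from the boundary of $K_i$, then (6) can be achieved with $\operatorname{poly}(L,\log(1/\delta))$ operations and evaluations of $\psi_i$.

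*Proof.* Let $d_i=\dim K_i$. Let $\bar y$ and $\Sigma$ be the mean and covariance of the uniform law on $(K_i-z)^\circ$. Differentiating
$$\operatorname{vol}(K_i-z-h)^\circ=\int_{(K_i-z)^\circ}(1-y^\top h)^{-d_i-1}dy$$
gives
$$\nabla\phi_i=(d_i+1)\bar y,\qquad\nabla^2\phi_i=(d_i+1)\big((d_i+2)\Sigma+\bar y\bar y^\top\big).$$

The polar lies between balls of radii $\Omega(1/U)$ and $1/\delta$. From membership in $K_i$, the ellipsoid method provides weak separation for the polar. It also provides an affine map placing the polar between concentric balls of radii $1$ and $O(1)$. Both take time polynomial in the logarithms of the radii and the precision [22, Ch. 4].

In these coordinates $\Sigma$ has eigenvalues of order one. A grid with mesh a small multiple of $\alpha$ has $O(\alpha^{-d})$ points, and determines $\bar y$ and $\Sigma$ to a small multiple of $\alpha$. The formulas then give (6). ∎

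### 4.2 Properties of the unbiased gradient simulation algorithm

We first prove unbiasedness and a moment bound in the style of Pinelis [23].

**Proposition 1.** The error $e=\hat\xi-\xi$ of Algorithm 1 has mean zero. If every column of a matrix $V$ has norm at most $m/\sqrt n$, then for every $y$,
$$\mathbb E\cosh\|y+Ve\|\le\cosh\|y\|\cdot\exp\big(2\|V\|_F^2/m\big).$$

*Proof.* Unbiasedness follows from $\mathbb EN_j=\lambda_j$. Write $Ve=\sum_j(N_j-\lambda_j)b_j$, where $b_j=V_j\xi_j/\lambda_j$ and $V_j$ is column $j$. Then $\|b_j\|\le1$ and $\sum_j\lambda_j\|b_j\|^2\le\|V\|_F^2/m$.

The function $\Psi(y)=\cosh\|y\|$ satisfies $\nabla^2\Psi\preceq\Psi I$. Hence, for $\|b\|\le1$,
$$\Psi(y+b)-\Psi(y)-\nabla\Psi(y)^\top b\le2\|b\|^2\Psi(y).$$
Let $X_\tau=y+\sum_j(N_j(\tau)-\lambda_j\tau)b_j$, with independent Poisson processes $N_j(\cdot)$ of rates $\lambda_j$. Dynkin's formula gives
$$\frac{d}{d\tau}\mathbb E\Psi(X_\tau)\le2\sum_j\lambda_j\|b_j\|^2\,\mathbb E\Psi(X_\tau).$$
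Integrate over $[0,1]$. ∎

We next construct $Q$ and bound the cost. Call $\tilde O(w^3p)$ operations a *unit*.

**Proposition 2.** After $O(n)$ units of initialization, each of the following costs one unit:

- evaluating $z_i,s_i$ and replacing $C_i,\omega_i,g_i$;
- reading a row of $M$;
- reading $M^\top Q^\top\bar c$, $M^\top Q^\top\omega$, $\|Q_\perp^\top\bar c\|$ and $\|g\|$.

Line 3 of Algorithm 2 costs one unit, plus one for each nonzero entry of $\hat\xi$.

*Proof.* **The basis.** Build a balanced binary tree of intervals $I$ of blocks. Below, "column" means a column of $CB$. At a leaf, let $\mathcal V_I$ be the coordinate space of the block. At a node with children $I_1,I_2$, let $\mathcal V_I=\mathcal P_{I_1}\oplus\mathcal P_{I_2}$. Split this space orthogonally as
$$\mathcal V_I=\mathcal R_I\oplus\mathcal P_I\oplus\mathcal Z_I.$$
Here $\mathcal R_I$ is spanned by the projections onto $\mathcal V_I$ of the columns supported in $I$, and $\mathcal R_I\oplus\mathcal P_I$ is spanned by the projections of all columns.

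By induction, the coordinate space of $I$ is the orthogonal sum of $\mathcal P_I$ and all $\mathcal R_{I'},\mathcal Z_{I'}$ with $I'\subseteq I$. Every $\mathcal Z_{I'}$ is orthogonal to all columns. Moreover, $\bigoplus_{I'\subseteq I}\mathcal R_{I'}$ is the span of the columns supported in $I$. Indeed, such a column differs from its projection onto $\mathcal V_I$ by an element of the lower spaces $\mathcal R_{I'}$.

At most $2w$ columns meet both $I$ and its complement, so $\dim\mathcal P_I\le2w$. At the root, $\mathcal P_I=0$. Take orthonormal bases $Q_I$ of $\mathcal Z_I$ and $Q_{\perp,I}$ of $\mathcal R_I$, and concatenate them to form $Q$ and $Q_\perp$.

**Stored data.** Node $I$ stores its change of basis, an orthogonal matrix of order $O(w)$. It also stores the coordinates in $\mathcal V_I$ of $CA$, $\bar c$, $\omega$ and the relevant columns. Only $O(w)$ columns are relevant, because a column supported in one child projects to zero. These data are computed from those of the children in $O(w^3+w^2p)$ operations.

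Put $M_I=Q_I^\top CA$. The quantities in the third item, with the norms squared, are sums over nodes. We keep their subtree sums.

**Iterates.** Feasibility gives $Q_I^\top Cz=M_Ix$ and $Q_{\perp,I}^\top C^{-\top}s=0$. For the remaining coordinates we store offsets $\zeta_I,\zeta'_I$ defined by
$$Q_I^\top C^{-\top}s=\zeta_I+Q_I^\top(t\bar c-\theta\omega),\qquad Q_{\perp,I}^\top Cz=\zeta'_I-Q_{\perp,I}^\top(t\bar c-\theta\omega).$$
Line 3 then only changes $x,t,\theta,G$ and adds $\hat\xi$ to $\zeta$.

To evaluate block $i$, descend from the root. At each node, the known $\mathcal V_I$-coordinates of $Cz$ and $C^{-\top}s$ give their $\mathcal P$-coordinates at both children. At the leaf we obtain $z_i$ and $s_i$.

A refresh changes the scaled vectors and matrices only in block $i$. All data and coordinates off this path remain valid. We recompute the $O(\log n)$ nodes on the path from the bottom up and reset their offsets. ∎

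**Proposition 3.** With probability $1-e^{-L}$, the Poisson counts of Algorithms 1–3 can be generated exactly throughout a run. Each call has expected cost $O(1+\text{sum of the means})$ units.

*Proof.* By superposition it suffices to treat means that are constant, or proportional to $a_i^2$, $(Mh)_j^2$ or $r_i^2$. The first two cases need only subtree sums.

The coordinates of $C\Delta z$ at node $I$ are $(M_Ih,-Q_{\perp,I}^\top b)$. They form a linear function $\Gamma_I$ of $(h,\Delta t,\Delta\theta)$. Fix independent Gaussian matrices $\Omega_I$ with $L^4$ rows, and maintain the subtree sums of $\Omega_I\Gamma_I$.

For a fixed query, these sums estimate the squared norm of the coordinates in every subtree within a factor $1+1/L$, except with probability $ne^{-\Omega(L^2)}$. Taking $\Delta t=\Delta\theta=0$ gives the subtree masses of $(Mh)_j^2$. For $r_i^2$, we add the squared $\mathcal P_I$-coordinates, which are computed while descending.

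Attach the items to be sampled as leaves of height zero, with their exact means as *capacities*. Give every other node a capacity equal to an upper estimate of its mass times $(1+1/L)^{\text{height}}$. Each capacity is then at least the sum of the children's capacities. The root capacity is at most a constant times the total mean.

Start a Poisson number of particles at the root, with mean equal to its capacity. Move each particle to a child with probability equal to the ratio of the capacities, and discard it otherwise. By Poisson splitting, the final counts are independent and have exactly the required means.

The queries are adaptive, but whenever the estimates are accurate, the law of the answer does not depend on the $\Omega_I$. We can therefore couple the run with an ideal run, independent of the $\Omega_I$, until the first inaccurate query. A union bound over the $O(TL^2)$ ideal queries finishes the proof. ∎

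From now on we analyze the ideal run.

### 4.3 Properties of the preconditioning algorithm

**Proposition 4.** Suppose that so far every step has $\|C\Delta z\|\le2\alpha$, and every $H_i$ has stayed within a factor $1+O(\alpha)$ of $\nabla^2\phi_i(z_i)$. Then Algorithm 3 maintains $\|W^\top SW-I\|\le0.01$, with failure probability $O(e^{-L})$ per call. Apart from $\tilde O(p)$ units per call, $T$ calls cost $\tilde O(Tp^2)$ operations.

*Proof.* Let $S_k$ be defined by (5) with the exact Hessians after step $k$. The current $S$, as well as $S_{k-1}$, is within a factor $1+O(\alpha)$ of $S_k$. Put
$$\varepsilon_k=\|W_k^\top S_kW_k-I\|,\qquad D_k=(W_kW_k^\top)^{-1}.$$
We show inductively that $\varepsilon_k=O(\alpha\log 2p)\le\sqrt\alpha$.

**Sampling.** Except with probability $O(e^{-L})$, every $\lambda_j$ is within a constant factor of $L^2\alpha^{-2}M_jS^{-1}M_j^\top$. Thus $\tilde O(p)$ rows are drawn. The matrix Chernoff bound [24], applied to Poisson counts as limits of binomial counts, gives
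$$(1-\alpha)S\preceq\tilde S\preceq(1+\alpha)S.$$
In particular $\|E\|=O(\sqrt\alpha)$.

By [25, Theorems 9.1 and 9.2],
$$\|\Pi E\|\le\big(1+\|\Omega_2\Omega_1^{-1}\|^2\big)^{1/(4q+2)}\sigma_{\varrho+1}(E),$$
where $\Omega_1,\Omega_2$ are the leading square block and the remaining block of $\Omega$ in a singular basis of $E$. We have $\|\Omega_2\Omega_1^{-1}\|\le e^{O(L)}$ except with probability $O(e^{-L})$. The prefactor is then at most $1+\alpha$.

Since $Y^\top(I+E)Y-I=Y^\top\Pi E\Pi Y$ and $\|Y\|^2\le(1-2\|E\|)^{-1}$, we obtain
$$\varepsilon_k\le\sigma_{\varrho+1}(E)+O(\alpha).\tag{7}$$
Here $\sigma_{p+1}=0$. Also, $D_k-D_{k-1}$ has rank at most $2\varrho$.

**Slow motion.** Let $\mathcal H=\operatorname{diag}(\nabla^2\phi_i(z_i))$, and let $\mathcal S$ be its Schur complement as in (5). Differentiating along a step gives
$$\mathcal S^{-1/2}\dot{\mathcal S}\mathcal S^{-1/2}=X^\top\mathcal H^{-1/2}\dot{\mathcal H}\mathcal H^{-1/2}X$$
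for a matrix $X$ with orthonormal columns. By self-concordance, its Frobenius norm is at most $2\sqrt d\,\|\dot z\|_{\mathcal H}=O(\alpha)$.

Integrating this norm bounds the Riemannian distance between the endpoints [26, Ch. 6], so
$$\big\|\log\big(S_{k'}^{-1/2}S_kS_{k'}^{-1/2}\big)\big\|_F=O(\alpha(k-k')).$$
Take $k'=k-2^\ell$. At most $4^\ell$ eigenvalues of this logarithm exceed $O(\alpha)$ in modulus. Hence $S_k=S'+\Delta_1$, where $S'$ is within a factor $1+O(\alpha)$ of $S_{k'}$ and $\operatorname{rank}\Delta_1\le4^\ell$.

The intervening calls give $D_{k-1}=D_{k'}+\Delta_2$, where
$$\operator{rank}\Delta_2\le\sum_{i<\ell}2^{\ell-i-1}\cdot2(i+1)4^i\le\ell4^\ell.$$

**Counting eigenvalues.** For some $\delta=\varepsilon_{k'}+O(\alpha)$ we have $(1-\delta)D_{k'}\preceq S'\preceq(1+\delta)D_{k'}$. Write $n_\pm$ for the numbers of positive and negative eigenvalues. Then
$$n_+\big(S_k-(1+\delta)D_{k-1}\big)\le n_+(\Delta_1)+n_-(\Delta_2),$$
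$$n_-\big(S_k-(1-\delta)D_{k-1}\big)\le n_-(\Delta_1)+n_+(\Delta_2).$$
So at most $(\ell+1)4^\ell$ eigenvalues of $W_{k-1}^\top S_kW_{k-1}-I$ exceed $\delta$ in modulus. This matrix is within $O(\alpha)$ of $E$, and (7) gives $\varepsilon_k\le\varepsilon_{k'}+O(\alpha)$.

Passing from $k$ to $k'$ increases $\ell$. After $O(\log2p)$ such passages we reach time zero or a call with $\varrho=p$, where the error is $O(\alpha)$. This closes the induction.

**Cost.** By blocking, multiplying an $\tilde O(p)\times p$ matrix by a $p\times\varrho$ matrix costs $\tilde O(p^2\sqrt\varrho)$. A call needs $\tilde O(1)$ such products and factorizations. Indeed, $E'$ has rank at most $2\varrho$, and $Y$ can be taken to be the identity on the orthogonal complement of its range. Level $\ell$ thus costs $\tilde O(p^22^\ell)$, and it occurs at most $T2^{-\ell}$ times. ∎

### 4.4 Properties of the simulated path following algorithm

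Define the centrality errors
$$\mu_i=s_i-tc_i-\nabla\phi_i(z_i)+\gamma_i^0,\qquad\kappa_i=\|\mu_i\|_{z_i}^*/\beta.$$
Write $e=\hat\xi-Mh$ for the simulation error of an iteration. Call the state between two iterations *good* if $z$ is interior and:

- **(a)** for every $i$, over the iterations since its last refresh, $\sum(a_i+r_i)\le1$ and $\|\sum(Qe)_i\|\le\beta$;
- **(b)** $\kappa_i\le L$ for every $i$;
- **(c)** $\|G\|_{S^{-1}}\le\beta$;
- **(d)** $\|W^\top SW-I\|\le0.01$.

The initial state is good.

**Lemma 3.** A step from a good state satisfies
$$\|C\Delta z\|\le2\alpha,\qquad\Delta t\,c^\top\Delta z\le-\alpha^2/2.$$

*Proof.* We have $C\Delta z=-Pb-QMWW^\top G$. Moreover,
$$\|P\|\le1.01,\quad\|P^{1/2}\Delta t\,\bar c\|=\alpha,\quad\|\Delta\theta\,\omega\|\le\beta,\quad\|W^\top G\|\le\sqrt{1.01}\,\beta.$$
Hence $\|C\Delta z\|\le1.01(\alpha+2\beta)\le2\alpha$. Since also $\|W^\top M^\top Q^\top\Delta t\,\bar c\|\le\alpha$,
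$$\Delta t\,\bar c^\top C\Delta z\le-\alpha^2+2\sqrt{1.01}\,\alpha\beta\le-\alpha^2/2.\qquad∎$$

By (a) and Lemmas 1 and 3, the next point is interior. Each $H_i$ is within a factor $1+O(\alpha)$ of the true Hessian throughout the step. In particular, Proposition 4 applies.

**Proposition 5.** All states are good, except with probability $O(nTe^{-L})$.

*Proof.* Stop the process at the first state that is not good. Proposition 4 handles (d).

**Condition (a).** The refresh mean of block $i$ is at least $L(a_i+r_i)$. From any fixed starting iteration, the indicator of no refresh times the exponential of the accumulated means is a martingale of mean one. So $\sum(a_i+r_i)$ exceeds one without a refresh with probability at most $e^{-L}$.

Next apply Proposition 1 with $V$ equal to $L/\beta$ times the rows of $Q$ in block $i$. Then $2\|V\|_F^2/m\le1/T$. After $j$ iterations from a fixed start,
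$$e^{-j/T}\cosh\Big\|\frac L\beta\sum(Qe)_i\Big\|$$
is therefore a supermartingale. The norm of the sum ever exceeds $\beta$ with probability $O(e^{-L})$. Take a union bound over blocks and starting iterations.

**Condition (c).** Before the refreshes,
$$G+\Delta G=\big(S-(WW^\top)^{-1}\big)h+M^\top e.$$
Since $\|Mh\|\le\|C\Delta z\|\le2\alpha$, the first term has $S^{-1}$-norm at most $0.03\alpha$.

Apply Proposition 1 with $V=(20L/\alpha)S^{-1/2}M^\top$, for which $2\|V\|_F^2/m\le1$. The second term has $S^{-1}$-norm at most $\alpha/20$, except with probability $O(e^{-L})$. By (5), refreshing changes this norm by a factor $1+O(\alpha)$. Thus (c) is preserved.

**Condition (b).** Line 3 gives $\Delta s-C^\top C\Delta z=C^\top(b+Qe)$. Consequently,
$$\Delta\mu_i=-a_i\bar\mu_i/\bar\kappa_i+\rho_i+C_i^\top(Qe)_i,\tag{8}$$
where the first term is zero if $g_i=0$, and
$$\rho_i=H_i\Delta z_i-\nabla\phi_i(z_i+\Delta z_i)+\nabla\phi_i(z_i).$$
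Lemma 1 gives $\|\rho_i\|_{z_i}^*=O(\alpha^2r_i)$.

Sum (8) since the last refresh and use (6) and (a). In a good state,
$$\|\mu_i-\bar\mu_i\|_{z_i}^*\le4\beta,\qquad|\kappa_i-\bar\kappa_i|\le5.\tag{9}$$
If $g_i>0$, put $\sigma=a_i/\bar\kappa_i\le1$ and write $\mu_i-\sigma\bar\mu_i=(1-\sigma)\mu_i+\sigma(\mu_i-\bar\mu_i)$. Since $\bar\kappa_i\ge20$,
$$\|\mu_i-\sigma\bar\mu_i\|^*_{z_i}/\beta\le\kappa_i-\sigma(\kappa_i-4)\le\kappa_i-a_i/2.$$

Let $\kappa_i'$ be the value that $\kappa_i$ would take after the step if the last term of (8) were omitted. The local norm changes by a factor $1+O(\alpha r_i)$, so
$$\kappa_i'\le\kappa_i-a_i/2+O(\alpha L)\,r_i.$$
We have $a_i\le1$, and $\kappa_i\ge15$ whenever $a_i>0$. It follows that
$$\cosh\kappa_i'\le\big(1-a_i/4+O(\alpha L)r_i\big)\cosh\kappa_i.$$

By (9), $\cosh\kappa_i$ is within a constant factor of $1+g_i$. Also, $\sum_ia_ig_i=\|g\|$ and $\|r\|\le2$. With $\Phi=\sum_i\cosh\kappa_i$, the Cauchy–Schwarz inequality gives
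$$\sum_i\cosh\kappa_i'\le\Phi-\Omega(\|g\|)+O(\alpha L)(\|g\|+\sqrt n)\le\Phi+\sqrt n.$$

The point $z+\Delta z$ is determined before $e$ is drawn. We may thus restore the omitted term by Proposition 1 in the new local norm, with $\|V\|_F^2\le2d/\beta^2$. Refreshes do not change $\Phi$, so
$$\mathbb E[\Phi_{k+1}\mid\text{past}]\le e^{1/T}(\Phi_k+\sqrt n).$$
Hence $e^{-k/T}(\Phi_k+(T-k)\sqrt n)$ is a nonnegative supermartingale, and $\Phi_0\le2n$. The probability that $\Phi$ ever exceeds $\cosh L$ is $O(nTe^{-L})$. ∎

**Lemma 4.** In a good state, every feasible $z'$ satisfies
$$\tfrac12\sum_i\|z_i'-z_i\|_{z_i}+t\,c^\top(z-z')\le28dn.$$

*Proof.* By (6) and Lemma 1(ii), $(\gamma_i^0)^\top(\zeta-z_i^0)\le4d$ for all $\zeta\in K_i$. The symmetric box $\mathcal B=\{\|y\|_\infty\le R_i,\ |\eta|\le U\}$ satisfies
$$z_i^0+\mathcal B\subset K_i\subset z_i^0+3\mathcal B.$$
Therefore $|(\gamma_i^0)^\top(z_i'-z_i)|\le24d$.

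Let $J=\sum_i\|z_i'-z_i\|_{z_i}$. Since $B^\top s=0$ and $M(x'-x)=Q^\top C(z'-z)$,
$$|s^\top(z'-z)|=|G^\top(x'-x)|\le\beta\|M(x'-x)\|\le2\beta J.$$
Sum Lemma 1(ii) over the blocks, and substitute $-\nabla\phi_i(z_i)=\mu_i-s_i+tc_i-\gamma_i^0$. This gives
$$J\le28dn+(L+2)\beta J+t\,c^\top(z'-z).$$
Finally, $(L+2)\beta\le1/2$. ∎

We can now prove the main result.

**Theorem 1.** Under Assumption 1, Algorithm 2 solves every instance of (4) of width $w$ to additive accuracy $\epsilon$, with probability at least $1-1/(100n)$. That is, its output $x$ extends to a feasible $(x,u)$ whose value is within $\epsilon$ of the minimum. It uses $\tilde O(n)$ evaluations of the $\psi_i$ and
$$\tilde O\big(w^3(np+\sqrt n\,p^2)\big)$$
other operations.

*Proof.* **Accuracy.** Suppose all states are good. Let $\Gamma_k>0$ be the optimality gap of $c^\top z$ after step $k$. Then $\Gamma_0\le3nU$, and Lemmas 3 and 4 give
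$$t_k\Gamma_k\le28dn,\qquad(t_{k+1}-t_k)(\Gamma_k-\Gamma_{k+1})\ge\alpha^2/2.\tag{10}$$
If the loop ends because $t\ge28dn/\epsilon$, the gap is at most $\epsilon$.

Otherwise, put $\delta=\alpha/\sqrt{56dn}$. For $k\ge1$, (10) shows that the relative increase of $t$ or the relative decrease of $\Gamma$ is at least $\delta$. So $t/\Gamma$ grows by a factor of at least $1+\delta$ per step. Also $t_1/\Gamma_1\ge\alpha^2/(2\Gamma_0^2)$. Since $\delta T=\Omega(L^2)$,
$$\Gamma_T^2\le28dn\,\Gamma_T/t_T\le\Gamma_0^2\,\delta^{-2}(1+\delta)^{1-T}\le\epsilon^2.$$
The objective of (4) at the final point is at most $c^\top z$.

**Cost.** While $t<28dn/\epsilon$, Lemma 4 with $z'=z^0$ gives $\|z_i-z_i^0\|_{z_i}<\Lambda$ for some $\Lambda=O(n^2U/\epsilon)$. Hence $z_i+(z_i-z_i^0)/\Lambda\in K_i$.

The set $K_i$ contains a ball of radius $1/U$ about $z_i^0$. By convexity, it contains a ball of radius $1/(U(1+\Lambda))$ about $z_i$. One more step, whose local norm is below $1/2$, at most halves this radius. By Lemma 2, each refresh therefore needs $\tilde O(1)$ evaluations.

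The initial $W$ is obtained from a sparse subspace embedding of $M$ [27] and a Cholesky factorization. This costs $\tilde O(np+p^{2.5})$ and fails with probability at most $e^{-L}$.

The Poisson means sum to $O(m)$ in Algorithm 1, to $O(L\sqrt n)$ in line 4, and to $\tilde O(p)$ in Algorithm 3. By Poisson tail bounds, the particle counts exceed a constant multiple of these totals plus $L$ with probability at most $O(TL^2e^{-L})$. Thus there are $\tilde O(n)$ refreshes in all.

By Propositions 2–4, the total cost is
$$\tilde O\big(w^3np+T(\sqrt n+p)w^3p+Tp^2\big).$$
Since $T=\tilde O(\sqrt n)$, this is the stated bound. We abort if it is exceeded. The failure probabilities sum to $O(nTL^2e^{-L})\le1/(100n)$. ∎

**Corollary 1.** A convex composition (3) of width $w$ and scale $U$ can be minimized over $\|x\|_\infty\le R$ to accuracy $\epsilon$, with probability at least $0.99$. This takes $\tilde O(n+p)$ evaluations of the $f_k$ and $\tilde O(w^3(np+p^3))$ other operations.

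*Proof.* Introduce $u_k\in[-U_0,U_0]$ and minimize
$$u_n+U\sum_ke_k,\qquad e_k=\big(f_k(A_kx,(u_j)_{j\in\mathrm{in}(k)})-u_k\big)_+.$$
This is an instance of (4) with $n+p$ blocks, width $O(w)$, and $O(U^2)$ in place of $U$.

The choice $u_k=v_k$ gives the value $F(x)$. For any other $u$, monotonicity and induction show that $u_k$ is at least the $k$th output of the program with the errors $e_1,\dots,e_n$ subtracted. Hence $u_n\ge F(x)-U\sum_ke_k$. So the minimum over $u$ equals $F(x)$.

Apply Theorem 1 and the inequality $2\sqrt n\,p^2\le np+p^3$. ∎

**Remark.** The term $np$ is necessary when the data are given as an array. Take $n\ge2p$ and all $R_i=1$. Let $\psi_i=0$ for $i\le p$, and $\psi_i(y)=y$ otherwise. Let the last $n-p$ rows of $A$ vanish except for one uniformly placed entry of random sign. Accuracy $1/2$ requires the corresponding coordinate of $x$ to have the opposite sign. An algorithm that reads $o(np)$ entries succeeds with probability at most $1/2+o(1)$.

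## 5 Concluding Remarks

For compositions of small width, nesting costs only logarithmic factors, and tall dense instances can be minimized in nearly the time needed to read them. The result is stated in exact arithmetic. Its logarithmic factors are large, and we have not tested the method numerically.

Three cases are not settled here: compositions of large width, running time nearly linear in the number of nonzero data entries, and the optimal dependence on $p$ when $n<p^2$. In the last regime, [13] is faster for linear programs.
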